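# Simulating Auctions by Learning: One Short Proof for Two Mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract**

A publisher must send each ad impression to a single exchange at a posted price, and the exchanges may respond strategically. Nazerzadeh, Paes Leme, Rostamizadeh and Syed gave two learning mechanisms for this problem, each with sublinear regret against a second-price benchmark in approximate equilibrium. We give one short proof of the guarantees of both mechanisms, leaving the mechanisms unchanged. It rests on two deterministic lemmas, and its incentive part uses no concentration inequality. For the UCB-based mechanism, the same proof strengthens approximate equilibrium to approximate dominance.

## 1 Introduction

We study a seller who would like to auction her inventory but can approach only one buyer per item. This is the position of a web publisher, who must choose an ad exchange and an asking price for each impression. She can use a bandit algorithm to learn where to sell. An exchange, however, knows that its answers affect future offers, and may answer so as to mislead her.

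Nazerzadeh, Paes Leme, Rostamizadeh and Syed [9] showed that the seller can nevertheless earn almost as much as the second-best buyer could generate. The purpose of this paper is to simplify the proof of their result.

**Our Model & Results** We keep the model and the algorithms of [9]. There are $T$ rounds, and each buyer is either myopic or strategic. A strategic buyer plays *aggressively* if he accepts exactly the prices that are at most his mean value. The main result of [9] has two parts.

- In the *Consistent Second Price Histogram* algorithm, aggressive play is $\widetilde O(T^{-1/4})$-dominant and gives regret $\widetilde O(T^{3/4})$ [9, Theorem 2].
- In the *Second UCB Auction*, aggressive play is an $\widetilde O(T^{-1/6})$-equilibrium and gives regret $\widetilde O(T^{2/3})$ [9, Theorems 3 and 4].

Our Theorem 1 contains both parts, for general parameters and with explicit constants. It also replaces "equilibrium" by "dominant" in the second part.

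The original analysis has four arguments, one for regret and one for incentives in each algorithm. All four condition on a concentration event for payments and valuations. The UCB regret proof bounds the pulls of each arm in terms of its gap, and then splits the arms at a tuned threshold. The UCB equilibrium proof reuses those bounds, splits the arms into "near" and "far" at a second threshold, and treats the top buyer separately.

We replace these arguments by a lower bound on payments that holds on every run, whatever the buyers do. A consistency check is naturally seen as a constraint on the winner, but it also prevents the upper confidence bounds of his *rivals* from falling by much. In both algorithms, therefore, a buyer must pay on average nearly the best rival estimate from the exploration phase. An aggressive buyer whose mean is sufficiently above that estimate obtains nearly this price with certainty, because his answers are deterministic. We need no gaps, no bounds on the pulls of individual arms, and no concentration of valuations.

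**Related Work** The closest work is [9], and we know of no other proof of its theorems. Two of our steps come from its histogram analysis (Lemmas 2 and 3 there). One is to compare a buyer's utility with his surplus over the best rival estimate. The other is to examine an arm just before its last pull. Summing last-pull estimates by concavity is a textbook device [10, Chapter 1]. What we add is the use of consistency on rival arms, which makes the two algorithms a single case, and the removal of concentration from the incentive proof.

UCB is due to Auer, Cesa-Bianchi and Fischer [1], and Kleinberg and Leighton [8] applied it to a grid of prices. Consistency checks appear in Bubeck and Slivkins [4]. Feng, Parkes and Xu [6] and Esmaeili, Shin and Slivkins [5] study the robustness of UCB to strategic arms. The latter show that UCB earns nearly the mean of the best honest arm under any strategy profile, which is close in spirit to our Lemma 1. Braverman, Mao, Schneider and Weinberg [3] and Ben Yahmed, Calauzènes and Perchet [2] attain second-best benchmarks with different mechanisms, in a model where an arm chooses how much of its reward to hand over.

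## 2 Preliminaries

There are $n\ge2$ buyers and $T\ge 2$ rounds. The value $v_{b,t}\in[0,1]$ of buyer $b$ in round $t$ is drawn from a distribution with mean $\mu_b$, independently of the past and of the other values. In each round the seller, who sees no values, makes an offer to at most one buyer. If buyer $b$ accepts price $p$ in round $t$, he pays $p$ and gains $v_{b,t}-p$. We write $u_b$ for his expected total gain divided by $T$.

We use $x^+=\max\{x,0\}$. The notation $\widetilde O$ treats $n$ as fixed and hides powers of $\log T$.

### 2.1 Strategies and $\epsilon$-dominance

A *myopic* buyer accepts when $p\le v_{b,t}$. A *strategic* buyer may use any randomized, history-dependent strategy. The *aggressive* strategy accepts when $p\le\mu_b$. A strategy is *static* if it uses only the current price, the current value and fresh randomness. Myopic and aggressive play are both static.

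A strategy is *$\epsilon$-dominant* for $b$ if, for all strategies of the others, no deviation raises $u_b$ by more than $\epsilon$. A profile is an *$\epsilon$-equilibrium* if no strategic buyer gains more than $\epsilon$ by deviating from it alone.

Both algorithms begin with an exploration phase. For statements about dominance, buyers do not observe one another's answers during that phase. This convention is implicit in [9], whose Lemmas 2 and 3 use the same rival estimate under two different strategies.[^1] Our regret and equilibrium statements do not need it.

[^1]: The dominance claim of [9] requires such a convention. Take two buyers of constant value 1, and let buyer 1 receive the first offer. Suppose buyer 2 accepts everything if that offer was accepted, and rejects everything otherwise. In the histogram algorithm, buyer 1 then raises his utility from $o(1)$ to $1-o(1)$ by rejecting once.

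### 2.2 Revenue Benchmark

Let $\bar\rho_b=\max_p\, p\Pr[v_{b,t}\ge p]$ for a myopic buyer, and $\bar\rho_b=\mu_b$ for a strategic one. Number the buyers so that $\bar\rho_1\ge\bar\rho_2\ge\dots\ge\bar\rho_n$, and define
$$\text{Regret}=T\bar\rho_2-\mathrm E[\text{total revenue}].$$

### 2.3 Confidence Bounds

Fix an integer $k\ge1$ and the price grid $P=\{1/k,2/k,\dots,1\}$. An *arm* is a pair $i=(b,p)$ with $p\in P$, and *pulling* it means offering price $p$ to buyer $b$. Let $R_i(s)$ be the revenue from its first $s$ pulls. As in [9], put $\ell=a\log T$ for a constant $a\ge2$, and define
$$I_i(s)=\left[\frac{R_i(s)}s-\sqrt{\frac\ell s},\ \frac{R_i(s)}s+\sqrt{\frac\ell s}\right].$$
The upper endpoint is denoted $\mathrm{UCB}_i(s)$. The UCB of an arm at a given moment is this quantity at its current number of pulls. The arm is *consistent* after $s$ pulls if $I_i(1)\cap\dots\cap I_i(s)\neq\emptyset$.

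Hoeffding's inequality [7] states that the average of $s$ i.i.d. variables in $[0,1]$ is more than $\lambda$ from its mean with probability at most $2e^{-2s\lambda^2}$. If arm $i$ belongs to a static buyer, then its payments form an initial segment of an i.i.d. sequence, whatever the other buyers do. Call their mean $r_i$. When there are at most $T$ arms, a union bound over the arms and over $s\le T$ gives
$$\Pr\big[\,r_i\notin I_i(s)\text{ for some }s\text{ and some arm }i\text{ of a static buyer}\,\big]\le 2T^2e^{-2\ell}\le 1/T. \tag{HI}$$

## 3 Histograms and UCB with Consistency Checks

### 3.1 The Two Algorithms

The two algorithms of [9] differ only in the *score* they give to an arm. Fix an integer $h\ge1$ with $nkh\le T$, and write
$$M=T-nkh,\qquad \sigma=\sqrt{\ell/h},\qquad \hat r_i=R_i(h)/h .$$

> **Exploration.** Pull every arm $h$ times, in a fixed order.
>
> **Auction rounds.** In each of the remaining $M$ rounds:
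> 1. Let $b$ own the arm of highest score, with ties broken in a fixed order.
> 2. Let $p\in P$ be the lowest price such that $(b,p)$ scores at least as much as every arm of every other buyer.
> 3. If $(b,p)$ is consistent, pull it. Otherwise stop selling for good.

In the **Consistent Second Price Histogram** algorithm, the score of arm $i$ is $\hat r_i$, so every auction round selects the same arm. In the **Second UCB Auction**, the score is the arm's current UCB.[^2]

[^2]: The Second UCB pseudocode in [9] can also be read as testing consistency just after the offer. Our proofs cover that reading too. They use only that the run continues past an auction round only if the selected arm was consistent before the pull, and that it stops early only if the selected arm is inconsistent.

**Theorem 1.** *Let $h,k$ be positive integers with $nkh\le T$.*

*(a) If all strategic buyers are aggressive, then*
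$$\text{Regret}\le nkh+\frac Tk+1+\begin{cases}4\sigma T&\text{in the histogram algorithm,}\\[2pt] \sqrt{\ell nkT}&\text{in the Second UCB Auction.}\end{cases}$$

*(b) In both algorithms, the aggressive strategy is $\epsilon$-dominant for*
$$\epsilon=\frac{hk}T+4\sigma+\frac1k .$$

Since $\sigma=\widetilde O(1/\sqrt h)$, the histogram case is Theorem 2 of [9]. Substituting the parameters of [9] gives the rates in the introduction, including Theorems 3 and 4 of [9].

**Corollary 1.** *With $h=\lceil T^{1/2}\rceil$ and $k=\lceil T^{1/4}\rceil$, aggressive play in the histogram algorithm is $\widetilde O(T^{-1/4})$-dominant and gives regret $\widetilde O(T^{3/4})$. With $h=\lceil T^{1/3}\rceil$ and $k=\lceil (T/(n\log T))^{1/3}\rceil$, aggressive play in the Second UCB Auction is $\widetilde O(T^{-1/6})$-dominant and gives regret $\widetilde O(T^{2/3})$.*

### 3.2 Bounding the Payments

The next two lemmas hold on every run of either algorithm, for arbitrary behavior of the buyers.

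**Lemma 1.** *Suppose the arms in a set $A$ are pulled $N$ times in total during the auction rounds, and just before each such pull the pulled arm has UCB at least $x$. Then the revenue from $A$, exploration included, is at least*
$$xN-\sqrt{\ell|A|T}\ \ge\ xN-\sigma T .$$

*Proof.* We may assume $x>0$. Consider an arm $i\in A$ that is pulled $m_i\ge1$ times in the auction rounds. Just before its last pull it has been pulled $s_i=h+m_i-1\ge m_i$ times, and $\mathrm{UCB}_i(s_i)\ge x$ gives
$$R_i(s_i)\ge xs_i-\sqrt{\ell s_i}\ge xm_i-\sqrt{\ell s_i}.$$
Now sum over these arms. Since $\sum_i s_i\le T$, Cauchy–Schwarz gives $\sum_i\sqrt{\ell s_i}\le\sqrt{\ell|A|T}$. This is at most $\sigma T$ because $|A|\le nk\le T/h$. □

Let $\theta_b=\max\{\hat r_{(b',p)}: b'\ne b,\ p\in P\}$ be the best estimate among the rivals of $b$ at the end of exploration.

**Lemma 2.** *Just before an arm of buyer $b$ is pulled in an auction round, its UCB is at least $\theta_b-2\sigma$.*

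*Proof.* We claim that at the start of that round *every* arm $i$ has UCB at least $\hat r_i-2\sigma$. An arm with exactly $h$ pulls has UCB $\hat r_i+\sigma$. Any other arm has $s+1$ pulls for some $s\ge h$, and was consistent after $s$ pulls. Thus $I_i(s)$ meets $I_i(h)$, so $\mathrm{UCB}_i(s)\ge\hat r_i-\sigma$. Since $s\cdot\mathrm{UCB}_i(s)=R_i(s)+\sqrt{\ell s}$ increases with $s$,
$$\mathrm{UCB}_i(s+1)\ge\frac{s}{s+1}(\hat r_i-\sigma)\ge\hat r_i-\sigma-\frac1h\ge\hat r_i-2\sigma ,$$
where we used $\hat r_i\le1$ and $\ell\ge1$. This proves the claim.

In the histogram algorithm, apply the claim to the pulled arm, which has $\hat r_i\ge\theta_b$. In the Second UCB Auction, apply it to a rival arm attaining $\theta_b$, whose UCB is at most that of the pulled arm. □

### 3.3 Proof of Regret in Theorem 1

For a myopic or aggressive buyer $b$, the largest expected payment at any price in $[0,1]$ is $\bar\rho_b$. Lowering a price does not lower the probability of acceptance. Rounding the best price down to the grid therefore gives an arm of $b$ with mean at least $\bar\rho_b-1/k$. (If that price is below $1/k$, any arm will do.) Every buyer has buyer 1 or buyer 2 as a rival, so every buyer faces a rival arm $j$ with
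$$r_j\ge\rho:=\bar\rho_2-1/k .$$

Suppose that all intervals contain their means. Then no check fails, and all $M$ auction rounds take place. The hypothesis of Lemma 1 holds for the set of all arms, with the following values of $x$.

- In the Second UCB Auction, take $x=\rho$. The pulled arm has UCB at least that of the rival arm $j$, which is at least $r_j$.
- In the histogram algorithm, take $x=\rho-3\sigma$. This follows from Lemma 2 and $\theta_b\ge\hat r_j\ge\rho-\sigma$.

By Lemma 1,
$$T\bar\rho_2-\text{revenue}\ \le\ T\bar\rho_2-xM+\sqrt{\ell nkT}\ \le\ nkh+T(\bar\rho_2-x)+\sqrt{\ell nkT}.$$
By (HI), the remaining runs have probability at most $1/T$, so they add at most $1$ to the regret. Substituting the two values of $x$, and using $\sqrt{\ell nkT}\le\sigma T$ for the histogram algorithm, proves (a). □

### 3.4 Proof of $\epsilon$-dominance in Theorem 1

Fix either algorithm, a buyer $b$, and the strategies of the other buyers. Write $\mu=\mu_b$ and $\theta=\theta_b$. The variable $\theta$ is determined by the rivals' answers during exploration, so its distribution does not depend on the strategy of $b$.

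**An arbitrary strategy.** Let $N\le M$ be the number of offers that $b$ receives in the auction rounds. Whether he receives an offer in round $t$ is independent of $v_{b,t}$. Hence, as in Wald's identity, the impressions offered to him have expected total value $\mu\,\mathrm E[hk+N]$. The ones he buys are worth no more. By Lemmas 1 and 2, applied to his arms, he always pays at least $(\theta-2\sigma)N-\sigma T$. Therefore
$$Tu_b\ \le\ hk+\sigma T+\mathrm E\big[(\mu-\theta+2\sigma)N\big]\ \le\ hk+\sigma T+M\,\mathrm E\big[(\mu-\theta+2\sigma)^+\big]. \tag{1}$$

**The aggressive strategy.** Conditional on the past, an offer at price $p$ gives an aggressive buyer an expected gain of $(\mu-p)^+\ge0$. Each of his arms pays the same amount at every pull, so none of them becomes inconsistent.

Suppose exploration ends with $\theta+\sigma+1/k\le\mu$. Choose $q\in P$ with $\theta+\sigma<q\le\theta+\sigma+1/k$. The buyer always accepts $q$, so the arm $(b,q)$ always scores at least $q$. Every rival arm ends exploration with score at most $\theta+\sigma<q$, and its score cannot change unless it is pulled. By induction on the rounds, $b$ receives all $M$ remaining offers, at prices at most $q$. Therefore
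$$Tu_b\ \ge\ M\,\mathrm E\big[(\mu-\theta-\sigma-1/k)^+\big]. \tag{2}$$

The right-hand sides of (1) and (2) differ by at most $hk+\sigma T+M(3\sigma+1/k)\le\epsilon T$. This proves (b). □

**Remark.** The convention of Section 2.1 was used only to make the distribution of $\theta$ independent of the strategy of $b$. That is automatic when the rivals are myopic or aggressive. Aggressive play is thus an $\epsilon$-equilibrium even if all answers are public.

### 3.5 The Histogram without Checks

Theorem 1 of [9], which concerns static deviations, also follows.

**Corollary 2.** *If the consistency check is removed from the histogram algorithm, the regret bound of Theorem 1 still holds. Whatever the others do, no static strategy improves on aggressive play by more than $\epsilon+2/T$.*

*Proof.* Run the versions with and without the check on the same values and random choices. They agree until a check fails, and continuing to sell can only add revenue. A buyer's gains in the two runs differ only if one of his own arms fails the check. For a static buyer this has probability at most $1/T$ by (HI), so removing the check changes $u_b$ by at most $1/T$. Apply this to the aggressive strategy and to the deviation, and use Theorem 1(b). □

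## 4 Discussion and Future Directions

The authors of [9] ask which pairs of regret and incentive guarantees are achievable. Because Theorem 1 holds for all $h$ and $k$, it shows that the Second UCB Auction attains every point on the segment between their two results. For $\alpha\in[2/3,3/4]$, take $h=\lceil T^{2\alpha-1}\rceil$ and $k=\lceil T^{1-\alpha}\rceil$. Aggressive play is then $\widetilde O(T^{1/2-\alpha})$-dominant and gives regret $\widetilde O(T^\alpha)$.

We do not determine whether other mechanisms can improve on this segment. Nor do we revisit the separate lower bound on buyer penalty in the discussion section of [9] (Theorem 5 there).

## References

[1] Peter Auer, Nicolò Cesa-Bianchi, and Paul Fischer. 2002. Finite-time analysis of the multiarmed bandit problem. *Machine Learning* 47, 235–256.

[2] Ahmed Ben Yahmed, Clément Calauzènes, and Vianney Perchet. 2025. Strategic multi-armed bandit problems under debt-free reporting. arXiv:2501.16018.

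[3] Mark Braverman, Jieming Mao, Jon Schneider, and S. Matthew Weinberg. 2019. Multi-armed bandit problems with strategic arms. In *COLT*. arXiv:1706.09060.

[4] Sébastien Bubeck and Aleksandrs Slivkins. 2012. The best of both worlds: Stochastic and adversarial bandits. In *COLT*.

[5] Seyed A. Esmaeili, Suho Shin, and Aleksandrs Slivkins. 2023. Robust and performance incentivizing algorithms for multi-armed bandits with strategic agents. arXiv:2312.07929.

[6] Zhe Feng, David C. Parkes, and Haifeng Xu. 2020. The intrinsic robustness of stochastic bandits to strategic manipulation. In *ICML*. arXiv:1906.01528.

[7] Wassily Hoeffding. 1963. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58, 13–30.

[8] Robert Kleinberg and Tom Leighton. 2003. The value of knowing a demand curve: Bounds on regret for online posted-price auctions. In *FOCS*, 594–605.

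[9] Hamid Nazerzadeh, Renato Paes Leme, Afshin Rostamizadeh, and Umar Syed. 2016. Where to sell: Simulating auctions from learning algorithms. In *ACM Conference on Economics and Computation*, 597–598. Theorem numbers refer to the full version of June 1, 2016.

[10] Aleksandrs Slivkins. 2019. Introduction to multi-armed bandits. *Foundations and Trends in Machine Learning* 12, 1–286.
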